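\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SPN}{\mathrm{SPN}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\title{Learning to Sample from High Temperature Censored Markov Random Fields Is as Hard as Sparse Parity with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moitra, Mossel and Sandon showed that for fixed $\epsilon$ one can learn to sample from a high temperature censored Markov random field (CMRF) within earthmover distance $\epsilon n$ in polynomial time. They asked whether distance $o(n)$, or small total variation distance, is achievable. Their lower bound covers only learners that return a model. We prove that any polynomial time sampler with either guarantee learns sparse parities with noise, even on graphs of degree three at arbitrarily high temperature. Under the usual conjecture for sparse parities, the time needed to reach distance $\epsilon n$ is $n^{\Theta(\log(1/\epsilon))}$ throughout the tree uniqueness regime. At sufficiently high temperature we also prove, with no assumption, that learning to sample in total variation takes polynomial time if and only if learning the density does.
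\end{abstract}

\section{Introduction}

One can learn a distribution by learning to evaluate its probabilities, or by learning to generate new samples from it~\cite{KMRRSS}. For graphical models with hidden vertices or higher order interactions, tasks of the first kind run into the problem of learning sparse parities with noise. This is known for the structure of Markov random fields~\cite{BGS,KM}, for restricted Boltzmann machines~\cite{BKM,GKK} and for junta distributions~\cite{Beretta}. Reductions of this type read the parity off the object that the learner returns, such as a graph, a predictor or a density.

Moitra, Mossel and Sandon~\cite{MMS} proposed asking only for new samples. They considered Ising models with degree at most $d$, weights at most $b<1/(2d)$ and an arbitrary set of censored vertices. Their algorithm learns to sample within earthmover distance $\epsilon n$ in time $n^{\poly(1/\epsilon)}$. They asked whether polynomial time suffices for distance $o(n)$, or for total variation. They showed that distance $o(n)$ is hard for a learner that must return a high temperature CMRF, and pointed out that learning to sample could be easier. The difficulty is that a sampler gives a reduction nothing to read. A perfect sampler for a noisy parity just produces more examples, which the reduction already had.

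Lower bounds against arbitrary samplers are known in other regimes. They are proved by building a pseudorandom function~\cite{KMRRSS,MMS} or a signature scheme~\cite{RV} into the distribution. Most recently, Risteski and Vuong~\cite{RV} proved hardness for fully observed Ising models just beyond the spectral threshold. Below that threshold, fully observed models can be learned in polynomial time~\cite{AJKPV,KLV}. These constructions use the interactions of the model to enforce every step of a long computation, which is impossible when all interactions are weak. This leaves open whether an efficient sampler can reproduce weak local structure that it cannot find.

\subsection{Our Contributions}

We show that it cannot. Our main contribution is a black-box reduction from sparse parity with noise to learning to sample. It assumes nothing about how the sampler works, and it tolerates errors in a constant fraction of the coordinates.

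The idea is to run the learner on data that do not come from a high temperature model at all. We take a short list of pseudorandom strings. Each training sample encodes a member of the list together with a locally checkable proof of its membership. Every bit of this encoding is hidden in a noisy parity on a secret set of coordinates. If sparse parities are hard, then an observer who knows only the secret sets needed for a few local checks cannot tell these data from samples of a high temperature CMRF. So the learner's output must pass the checks, which forces it to encode a member of the list. But the observer also cannot tell the list from a random one, so the output must encode a string unrelated to every member. This is a contradiction.

Several ingredients have precedents. Ullman and Vadhan~\cite{UV} used PCPs to show that synthetic data with accurate marginals must contain valid witnesses. The fact that encrypting queries under independent keys restricts an efficient party to no-signaling behavior is central to work on delegation of computation~\cite{ABOR,KRR}. The short pseudorandom list is the low temperature hard instance of~\cite{MMS}. What is new is a way to make a learner respect a global constraint that no model in its class can express.

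We complement the reduction with an algorithm whose exponent matches it up to a constant factor, and with a reduction in the opposite direction.

\subsection{Terminology}

The Ising model with symmetric weight matrix $M$ (with zero diagonal) and biases $\theta$ gives $x\in\bits^n$ probability proportional to $\exp(\theta\cdot x+\frac12x\cdot Mx)$. A \emph{CMRF} is its marginal on a set of visible vertices. We write $\cC(n,d,b)$ for the CMRFs with $n$ vertices in total, maximum degree at most $d$, and all weights and biases in $[-b,b]$.

The earthmover distance $W(P,Q)$ is the least expected Hamming distance in a coupling of $P$ and $Q$. It is at least their total variation distance. The following definition is from~\cite{MMS}.

\begin{definition}
Let $A$ be a randomized algorithm that receives a sequence $x$ of independent samples from $P$ and returns one string. Let $P(A,x)$ be the law of this string for fixed $x$. The \emph{earthmover error} of $A$ is $\E_x W(P(A,x),P)$. The \emph{total variation error} is defined in the same way. We say that $A$ \emph{learns to sample} from a class with a given error if its error is at most that for every $P$ in the class.
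\end{definition}

Running time includes reading the samples and writing the output. We write $\chi_S(x)=\prod_{i\in S}x_i$, and logarithms are in base two. A \emph{$\delta$-noise} is a random sign with mean $\delta$. We always take $\delta$ to be a power of $1/2$.

\begin{definition}
In the problem $\SPN(\lambda,k,\delta)$ there is an unknown $S\subseteq[\lambda]$ with $|S|=k$. We receive independent examples $(u,\xi\chi_S(u))$, where $u\in\bits^\lambda$ is uniform and $\xi$ is an independent $\delta$-noise. The goal is to find $S$ with probability at least $2/3$.
\end{definition}

Any instance can be converted to one with larger $\lambda$ or smaller $\delta$, by appending random coordinates or adding noise.

\subsection{Main Results}

Our first result removes the restriction to proper learners from the lower bound of~\cite{MMS}.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $b>0$. Suppose there is a constant $c$ such that, for every $\epsilon>0$, some algorithm running in time $O_\epsilon(n^c)$ learns to sample from $\cC(n,d,b)$ with earthmover error $\epsilon n$ for all large $n$. Then there is a constant $c'$ such that, for all $k$ and $\delta$, the problem $\SPN(\lambda,k,\delta)$ can be solved in time $O_{k,\delta}(\lambda^{c'})$.

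In particular, this conclusion follows from any polynomial time algorithm with error $o(n)$.
\end{theorem}

The best known algorithms for sparse parities with constant noise take time $\lambda^{\Theta(k)}$~\cite{Valiant}. For quantitative bounds we use the usual conjecture that this is optimal, in the following form.

\begin{hypothesis}\label{hyp}
There is $c_0>0$ such that, for all large $\lambda$ and all $1\le k\le\log\lambda$, the problem $\SPN(\lambda,k,1/2)$ requires randomized circuits of size $\lambda^{c_0k}$.
\end{hypothesis}

\begin{theorem}\label{thm:tight}
Fix $d\ge3$ and $b>0$, and consider learning to sample from $\cC(n,d,b)$.
\begin{enumerate}
\item Assume Hypothesis~\ref{hyp}. For all large $n$ and all $\epsilon\in[1/n,1/2]$, earthmover error $\epsilon n$ requires time $n^{\Omega(\log(1/\epsilon))}$. Total variation error $0.99$ requires time $n^{\Omega(\log n)}$.
\item If $(d-1)\tanh b<1$, then for all $\epsilon\le 1/2$, earthmover error $\epsilon n$ is achievable in time $n^{O(\log(1/\epsilon))}$. Total variation error $\epsilon$ is achievable in time $n^{O(\log(n/\epsilon))}$.
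\end{enumerate}
\end{theorem}

The same reduction shows that the $n^{O(t)}$ running time for fully observed fields of order $t$~\cite{KM} cannot be avoided by asking only for samples; see Corollary~\ref{cor:mrf}. Our last theorem has no hardness assumption.

\begin{theorem}\label{thm:equiv}
Let $d\ge3$ and $0<bd\le10^{-5}$. The following are equivalent.
\begin{enumerate}
\item[(a)] One can learn to sample from $\cC(n,d,b)$ in polynomial time with total variation error $0.99$.
\item[(b)] For some $c>0$, one can do so in polynomial time with earthmover error $n^{1-c}$.
\item[(c)] $\SPN(\lambda,k,\delta)$ can be solved in time $\poly(\lambda,2^k,1/\delta)$.
\item[(d)] Given samples from $P\in\cC(n,d,b)$, one can find in time $\poly(n,1/\epsilon)$ an efficiently evaluable and samplable distribution $Q$ such that, with probability at least $1-\epsilon$, we have $|Q(x)/P(x)-1|\le\epsilon$ for all $x$.
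\end{enumerate}
\end{theorem}

Section~\ref{sec:reduction} gives the reduction for a simple class of distributions, and Section~\ref{sec:gadgets} realizes that class by CMRFs. Sections~\ref{sec:algorithm} and~\ref{sec:converse} contain the algorithm and the converse reduction.

\section{From Samplers to Parity Learners}\label{sec:reduction}

We will only need the learner to handle products of small blocks, and only in a weak sense.

\begin{definition}
A \emph{$(K,\delta)$-block model} on $\bits^N$ is specified by disjoint sets $S_{c,l}\subseteq[N]$ of size $K$, for $c\in[B]$ and $l\in[6]$, and by distributions $Q_1,\dots,Q_B$ on $\bits^6$. To draw a sample, take independent $w_c\sim Q_c$ and independent $\delta$-noises $\xi_{c,l}$. Then choose $x$ uniformly subject to $\chi_{S_{c,l}}(x)=\xi_{c,l}w_{c,l}$ for all $c,l$.
\end{definition}

\begin{definition}\label{def:sampler}
Let $x^1,\dots,x^m$ be independent samples from a distribution $P$ on $\bits^N$, and let $Z=A(x^1,\dots,x^m)$. We call $A$ an \emph{$(\epsilon,p)$-sampler} for $P$ if these variables can be coupled with some $X\sim P$, independent of $(x^1,\dots,x^m)$, so that with probability at least $p$ the strings $Z$ and $X$ differ in at most $\epsilon N$ places.
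\end{definition}

By choosing an optimal coupling for each input, we see that earthmover error $\epsilon N$ gives a $(2\epsilon,1/2)$-sampler. Likewise, total variation error $1-p$ gives a $(0,p)$-sampler. The main result of this section is the following.

\begin{theorem}\label{thm:reduction}
There is an absolute constant $C_0$, and for each $p\in(0,1]$ there is $c_p>0$, such that the following holds for all large $\lambda$. Let
\[
1\le k\le\sqrt\lambda,\qquad \lambda^{-1/20}\le\delta\le\tfrac12,\qquad N\ge\lambda^{C_0},\qquad m\le2^{\sqrt\lambda},\qquad \epsilon\le c_p\delta^6/k .
\]
Let $A$ use $m$ samples and be an $(\epsilon,p)$-sampler for every $(k+1,\delta)$-block model on $\bits^N$. Then $\SPN(\lambda,k,\delta)$ can be solved by a uniform algorithm with $(Nm)^{O(1)}$ time and calls to $A$. The exponent is an absolute constant.
\end{theorem}

For the rest of the section we fix these parameters and put $K=k+1$. \emph{Efficient} means using $(Nm)^{O(1)}$ time and calls to $A$, and $o(1)$ refers to $\lambda\to\infty$.

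A \emph{parity distinguisher} is an efficient algorithm that tells examples with a uniformly random $S$ from uniformly random strings, with advantage at least $(Nm)^{-O(1)}$. It suffices to construct three algorithms of which at least one is a parity distinguisher. Indeed, after a random permutation of the coordinates, a distinguisher has the same acceptance probability for every $S$. Replacing the $i$th coordinate of each example by a fresh bit makes the examples uniform if $i\in S$, and has no effect on their law otherwise. So we can recover $S$ by estimating acceptance probabilities. We do this with all three algorithms and check the three answers on fresh examples.

\subsection{Hiding a matrix in the samples}

Algorithm~\ref{alg:run} turns the rows of an arbitrary matrix into training samples, and then decodes the learner's output.

\begin{algorithm}[ht]
\caption{$\Run(w)$ - Running the Learner on a Hidden Matrix}\label{alg:run}
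\begin{algorithmic}
\STATE Input: A matrix $w\in\bits^{m\times L}$ with $LK\le N/2$.
\STATE Output: One answer $a_h\in\bits$ for each column $h$.
\STATE Choose uniformly random disjoint sets $S_1,\dots,S_L\subseteq[N]$ of size $K$.
\FOR{$q\in[m]$}
\STATE Draw independent $\delta$-noises $\xi_{q,1},\dots,\xi_{q,L}$.
\STATE Choose $x^q\in\bits^N$ uniformly subject to $\chi_{S_h}(x^q)=\xi_{q,h}w_{q,h}$ for all $h$.
\ENDFOR
\STATE Set $Z=A(x^1,\dots,x^m)$.
\RETURN $a_h=\chi_{S_h}(Z)$ for $h\in[L]$.
\end{algorithmic}
\end{algorithm}

Unless parities are easy, columns whose answers we never read have no observable effect.

\begin{lemma}\label{lem:erase}
Consider an efficient experiment that generates a matrix $w$, a set $I$ of its columns and some auxiliary data. It then computes $a=\Run(w)$, and accepts or rejects based on $a_I$ and the auxiliary data. If deleting the columns outside $I$ before the run changes the acceptance probability by $\Omega(1)$, then we obtain a parity distinguisher.
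\end{lemma}

\begin{proof}
Delete the columns outside $I$ one at a time. We show how to simulate the step that deletes column $h$, given $m$ challenge examples $(u^q,y^q)$.

Choose the sets of the other remaining columns, and fill in their coordinates, as in Algorithm~\ref{alg:run}. At least $N/2$ coordinates are left. Choose a uniformly random ordered tuple of $\lambda+1$ of them. In $x^q$, write $(u^q,\,y^qw_{q,h})$ on this tuple and uniform bits on the rest.

Suppose the examples have secret $S$. Then the positions of $S$ and of the label form a uniformly random $K$-set disjoint from the other sets. So we have exactly the run with column $h$ present. If the examples are uniform, we have exactly the run with column $h$ absent. In either case we know the sets of the columns in $I$, so we can finish the experiment. Choosing the step at random gives advantage $\Omega(1/N)$.
\end{proof}

\subsection{A pseudorandom list with local proofs}

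Let $J$ be the power of two with $\lambda m^2\le J<2\lambda m^2$. Note that $\log J\le\lambda$. We build the list from the parity problem itself, following~\cite{BFKL}, so that no further assumption is needed.

\begin{lemma}\label{lem:prf}
There are functions $F_s:[J]\to\bits^\lambda$, with keys $s$ of length $\lambda(\lambda+1)-1$, that are computable in time $\lambda^{O(1)}$ and have the following property. Any efficient algorithm that tells the table of a random $F_s$ from a uniformly random table with advantage $\Omega(1)$ yields a parity distinguisher.
\end{lemma}

\begin{proof}
A list of $\lambda$ examples with a random secret has $\lambda(\lambda+1)$ bits. It is determined by $\lambda^2$ uniform bits and the tuple $(S,\xi_1,\dots,\xi_\lambda)$. Sample this tuple approximately from $\lambda-1$ uniform bits, by inverting its distribution function in lexicographic order. This takes time $\lambda^{O(1)}$ and changes the probability of each outcome by at most $2^{1-\lambda}$.

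By Hoeffding's inequality, the outcomes with $\sum_i\xi_i\ge\delta\lambda/2$ have total probability at least $1-e^{-\delta^2\lambda/8}$, and there are at most $\lambda^k2^\lambda e^{-\delta^2\lambda/8}$ of them. So the total variation error is at most $(1+2\lambda^k)e^{-\delta^2\lambda/8}\le2^{-\lambda^{0.8}}$.

We now have a generator $G$ that stretches its seed by one bit. Iterating $G$ and applying the tree construction of~\cite{GGM} (see \cite[Chapter 3]{Goldreich}) gives functions $F_s$ computable in time $\poly(\lambda,\log J)$. The associated hybrid argument turns a distinguisher for their tables into one for $G$. It adds $\poly(\lambda,J)$ time and divides the advantage by $\poly(\lambda,J)$. Since $J=2^{O(\sqrt\lambda)}$, the remaining advantage is much larger than $2^{-\lambda^{0.8}}$.
\end{proof}

We use the existence of PCPs of proximity in the following standard form.

\begin{theorem}[\cite{BGHSV,DR,Dinur}]\label{thm:pcpp}
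There is an absolute constant $\alpha>0$ and a polynomial time algorithm that converts a Boolean circuit $\Phi$ into a 3-CNF formula, whose variables include the inputs of $\Phi$, such that:
\begin{enumerate}
\item Every input accepted by $\Phi$ can be extended in polynomial time to a satisfying assignment.
\item If an assignment violates less than an $\alpha$ fraction of the clauses, then its input part is within relative Hamming distance $1/20$ of an input accepted by $\Phi$.
\end{enumerate}
\end{theorem}

For a key $s$, apply this to the circuit that accepts $(y,j)\in\bits^\lambda\times[J]$ when $y=F_s(j)$. We get a formula $\psi_s$ on $\ell=\lambda^{O(1)}$ variables, the first $\lambda$ of which are $y$. By padding, $\ell$ does not depend on $s$. Let $v(s,j)\in\bits^\ell$ be the satisfying assignment that extends $(F_s(j),j)$. We fix $C_0$ so large that $(\lambda+1)\ell\lambda K\le N/100$.

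To overcome the noise, we will repeat each variable $\lambda$ times. The answers then form a table $a\in\bits^{\ell\times\lambda}$, and we estimate the $i$th variable by
\[
\beta_i=\frac1{\delta\lambda}\sum_{r=1}^\lambda a_{i,r}.
\]
Write the literals of a clause $C$ as $\sigma_lv_{i_l}$ for $l\in[3]$, where $1$ means true. Put $V_C(\beta)=\prod_{l=1}^3(1-\sigma_l\beta_{i_l})/2$. The \emph{defect} of the table is
\[
\cE_s(a)=\frac12\,\E_{C\in\psi_s}V_C(\beta)^2+\frac18\,\E_{i\in[\lambda]}(\beta_i^2-1)^2 .
\]
It can be estimated from six entries.

\begin{definition}
A random \emph{probe} for $s$ picks distinct $r_1,\dots,r_6\in[\lambda]$ uniformly. It then does one of the following, each with probability $1/2$.
\begin{enumerate}
\item It picks a random clause of $\psi_s$ and sets $(i_{l+3},\sigma_{l+3})=(i_l,\sigma_l)$ for $l\in[3]$. It reads $a_l=a_{i_l,r_l}$ for $l\in[6]$. Its value is $\prod_{l=1}^6(\delta-\sigma_la_l)/2$.
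\item It picks a random $i\in[\lambda]$ and reads $a_l=a_{i,r_l}$ for $l\in[6]$. Its value is $\delta^2(a_1a_2-\delta^2)(a_3a_4-\delta^2)/4$.
\end{enumerate}
\end{definition}

A probe reads six distinct entries, and its value lies in $[-1,1]$. Let $e_0=\min(\alpha/129,1/800)$.

\begin{lemma}\label{lem:probe}
For every key $s$ the following hold.
\begin{enumerate}
\item If $a_{i,r}=\xi_{i,r}v(s,j)_i$ with independent $\delta$-noises, then each fixed probe has mean value zero.
\item For each fixed table $a$, the mean value of a random probe is within $30/\lambda$ of $\delta^6\cE_s(a)$.
\item If $\cE_s(a)\le e_0$, then $\sum_{i=1}^\lambda\beta_iF_s(j)_i\ge\lambda/2$ for some $j\in[J]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part 1, a probe of the first type has mean $\delta^6V_C(v(s,j))^2=0$. A probe of the second type is a product of two independent factors of mean zero.

If the $r_l$ were independent, the mean in part 2 would be exactly $\delta^6\cE_s(a)$. Six independent indices are distinct except with probability at most $15/\lambda$, which gives part 2.

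For part 3, consider the assignment $\sgn(\beta_i)$. If it violates $C$, then each factor of $V_C(\beta)$ is at least $1/2$. So it violates at most a $128e_0<\alpha$ fraction of the clauses. The circuit has at most $2\lambda$ inputs. Hence, by Theorem~\ref{thm:pcpp}, the first $\lambda$ signs differ from some $F_s(j)$ in at most $\lambda/10$ places. Also $|\beta_i-\sgn\beta_i|\le|\beta_i^2-1|$, so the average of $|\beta_i-\sgn\beta_i|$ over $i\in[\lambda]$ is at most $\sqrt{8e_0}\le1/10$. The sum is therefore at least $(1-\frac2{10}-\frac1{10})\lambda$.
\end{proof}

\subsection{A test that every algorithm fails}

Set $\tau=pe_0\delta^6/8$, so that $\tau=\Omega(\lambda^{-0.3})$. Algorithm~\ref{alg:test} hides $\lambda+1$ independent copies of the construction in the training data. It checks that the answers for copies $1,\dots,\lambda$ look like valid proofs, and that the answer for copy $0$ is far from its list.

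\begin{algorithm}[ht]
\caption{The Real Experiment}\label{alg:test}
\begin{algorithmic}
\STATE Choose independent keys $s_0,\dots,s_\lambda$.
\STATE Choose independent uniform $j_{q,c}\in[J]$ for $q\in[m]$ and $0\le c\le\lambda$.
\STATE Let $w$ have entries $w_{q,(c,i,r)}=v(s_c,j_{q,c})_i$, for $i\in[\ell]$ and $r\in[\lambda]$.
\STATE For each $c\in[\lambda]$, choose an independent probe for $s_c$.
\STATE Choose independent uniform $r_1,\dots,r_\lambda\in[\lambda]$.
\STATE Set $a=\Run(w)$, and let $a^c\in\bits^{\ell\times\lambda}$ be the table of answers for copy $c$.
\STATE Accept if both of the following hold:
\STATE \quad (T1) The average over $c\in[\lambda]$ of the value of probe $c$ on $a^c$ is at most $\tau$.
\STATE \quad (T2) $\sum_{i=1}^\lambda a^0_{i,r_i}F_{s_0}(j)_i<\delta\lambda/4$ for every $j\in[J]$.
\end{algorithmic}
\end{algorithm}

The experiment is efficient because $J<2\lambda m^2$.

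\begin{lemma}\label{lem:real}
For every $A$, the real experiment accepts with probability at most $p/4+o(1)$.
\end{lemma}

\begin{proof}
Call copy $c$ \emph{bad} if $\cE_{s_c}(a^c)>e_0$. Condition on the keys and on $a$. The probes and the $r_i$ were not used in the run, so they are still independent and have their original laws.

We have $\tau^2\lambda\to\infty$. By Hoeffding's inequality and part 2 of Lemma~\ref{lem:probe}, outside an event of probability $o(1)$, condition (T1) implies
\[
\frac1\lambda\sum_{c=1}^\lambda\cE_{s_c}(a^c)\le\frac{2\tau}{\delta^6}=\frac{pe_0}4 .
\]
In that case at most $p\lambda/4$ of the copies $1,\dots,\lambda$ are bad.

If copy $0$ is not bad, part 3 of Lemma~\ref{lem:probe} gives a $j$ for which the sum in (T2) has mean at least $\delta\lambda/2$. Then (T2) holds with probability at most $e^{-\delta^2\lambda/32}=o(1)$.

So, up to probability $o(1)$, acceptance requires that copy $0$ is bad while at most $p\lambda/4+1$ copies are bad in total. The pairs $(s_c,a^c)$ for $0\le c\le\lambda$ are exchangeable, since the hidden sets are uniformly random. This event therefore has probability at most $(p\lambda/4+1)/(\lambda+1)$.
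\end{proof}

\subsection{The same test on a block model}

We now change the experiment in three steps. Let $B=\lfloor N/(24K)\rfloor$, so that $B\ge\lambda$.
\begin{enumerate}
\item Delete all columns that the test does not read. What remains is six columns from each copy $c\in[\lambda]$, and the columns $(0,i,r_i)$ for $i\in[\lambda]$.
\item Add copies $c=\lambda+1,\dots,B$. Each has its own key, indices $j_{q,c}$ and probe, and contributes the six columns that its probe reads. The test ignores these copies.
\item Replace $F_{s_0}$ by a uniformly random table $F$, both in the matrix and in (T2).
\end{enumerate}
The third step makes sense because the remaining entries of copy $0$ are just $F_{s_0}(j_{q,0})_i$. Thus the key $s_0$ is by then used only through its table. There are $6B+\lambda\le N/(2K)$ columns, so the run is defined. We call the result the \emph{ideal experiment}. Set $c_p=p^2e_0/6400$.

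\begin{lemma}\label{lem:ideal}
If $A$ is as in Theorem~\ref{thm:reduction}, then the ideal experiment accepts with probability at least $3p/4-o(1)$.
\end{lemma}

\begin{proof}
The indices $j_{1,0},\dots,j_{m,0}$ are distinct except with probability at most $m^2/J\le1/\lambda$. Condition on distinct values for them. The entries of copy $0$ are then independent uniform signs, and they place no constraint on the training samples. So we may generate the experiment in the following order.
\begin{enumerate}
\item[(i)] Choose the keys, probes and hidden sets of copies $1,\dots,B$. They define a $(K,\delta)$-block model $P$. Its distribution $Q_c$ is the law of the six values of $v(s_c,j)$ named by probe $c$, for uniform $j$. Let $U$ be the set of unused coordinates, so $|U|\ge3N/4$.
\item[(ii)] Draw $x^1,\dots,x^m$ from $P$. Draw $Z$ and $X$ as in Definition~\ref{def:sampler}.
\item[(iii)] Choose the hidden sets $S_1,\dots,S_\lambda\subseteq U$ of copy $0$, and independent $\delta$-noises $\xi_{q,i}$. Put $F(j_{q,0})_i=\xi_{q,i}\chi_{S_i}(x^q)$, and fill in the other rows of $F$ uniformly.
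\end{enumerate}
Copies $1,\dots,B$ are exchangeable. So we may also let (T1) use a uniformly random set of $\lambda$ of them, chosen last. Let $\mathcal G$ be the event that $Z$ and $X$ differ in at most $\epsilon N$ places. It has probability at least $p$.

Consider (T1). If we decode $X$ instead of $Z$, then the probe values are independent, and they have mean zero by part 1 of Lemma~\ref{lem:probe}. Their average over the tested copies is at most $\tau/2$ with probability $1-o(1)$. On $\mathcal G$, passing from $X$ to $Z$ changes the value for at most an $\epsilon N/B\le25K\epsilon$ fraction of all copies. By Markov's inequality, the probability that $\mathcal G$ holds and more than a $\tau/4$ fraction of the tested values change is at most $100K\epsilon/\tau\le p/4$. Each value changes by at most $2$. Hence the probability that $\mathcal G$ holds and (T1) fails is at most $p/4+o(1)$.

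Now consider (T2). The string $X_U$ is uniform and independent of the training samples. So with probability $1-o(1)$ we have $|\sum_{u\in U}X_ux^q_u|\le|U|/20$ for all $q$. On $\mathcal G$ this implies
\begin{equation}\label{eq:far}
\Big|\sum_{u\in U}Z_ux^q_u\Big|\le|U|/10\qquad\text{for all }q\in[m].
\end{equation}
Fix an outcome of (i) and (ii) that satisfies \eqref{eq:far}. For $j=j_{q,0}$, the sum in (T2) is
\[
\sum_{i=1}^\lambda\xi_{q,i}\prod_{u\in S_i}Z_ux^q_u .
\]
Reveal its terms in order. Given the earlier sets and all but one element of $S_i$, the last element is uniform on $U$ with at most $\lambda K\le|U|/50$ points removed. So the conditional mean of the $i$th term has absolute value at most
\[
\delta\,\frac{|U|/10+\lambda K}{|U|-\lambda K}\le\frac\delta8 .
\]
By Azuma's inequality, the sum reaches $\delta\lambda/4$ with probability $e^{-\Omega(\delta^2\lambda)}$. The same bound holds for every other $j$, since then $F(j)$ is uniform and independent of the answers. As $J=2^{O(\sqrt\lambda)}$ and $\delta^2\lambda\ge\lambda^{0.9}$, a union bound applies. Thus the probability that $\mathcal G$ holds and (T2) fails is $o(1)$.
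\end{proof}

We can now prove Theorem~\ref{thm:reduction}.

\begin{proof}
By Lemmas~\ref{lem:real} and~\ref{lem:ideal}, one of the three steps changes the acceptance probability by at least $p/7$. If it is the first or the second, Lemma~\ref{lem:erase} gives a parity distinguisher. If it is the third, Lemma~\ref{lem:prf} does.
\end{proof}

\begin{remark}
The proof uses the learner's guarantee for many different distributions $Q_c$. It does not show hardness for a single block model that is known up to a permutation of the coordinates.
\end{remark}

\section{Lower Bounds for High Temperature CMRFs}\label{sec:gadgets}

\subsection{Block models as CMRFs of degree three}

Fix $b>0$. All weights and biases in this subsection lie in $[-b,b]$. A \emph{gadget} is a weighted graph with some distinguished terminals. Its \emph{factor} is the function of the terminal spins obtained by summing the Ising weight over the other spins, up to a positive constant. Parity gadgets of degree eight appear in~\cite{MMS}. We need them with degree three and adjustable strength.

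\begin{lemma}\label{lem:parity}
There is $\gamma_1\in(0,1)$ such that for all $r\ge1$ and $|\rho|\le\gamma_1^r$, some gadget has factor $1+\rho\,u_1\cdots u_r$. Its terminals $u_1,\dots,u_r$ have degree one and no bias. It has at most $7r$ other vertices, each of degree at most three.
\end{lemma}

\begin{proof}
Join three vertices $z_1,z_2,z_3$ to a vertex of bias $b$ by edges of weight $s\in(0,b/3)$. Summing out the center gives
\[
\cosh\big(b+s(z_1+z_2+z_3)\big)\propto\exp\Big(c_1\sum_iz_i+c_2\sum_{i<j}z_iz_j+c_3z_1z_2z_3\Big).
\]
Here $c_1,c_2\to0$ as $s\to0$. The coefficient $c_3$ is a third difference, and it equals $s^3(\ln\cosh)'''(\zeta)$ for some $\zeta\in(b-3s,b+3s)$. Since $\zeta>0$, it is nonzero.

Add a triangle with edge weights $\omega$ and no biases, and match its vertices to the $z_i$ by edges of weight $b$. Its factor is even and symmetric, so it is $\exp(\omega'\sum_{i<j}z_iz_j)$. The number $\omega'$ is continuous in $\omega$ and has the same sign. For small $s$ we can therefore arrange $\omega'=-c_2$. Give each $z_i$ the bias $-c_1$. We now have seven vertices, with each $z_i$ of degree two, and the factor is $1+\eta z_1z_2z_3$ with $\eta=\tanh c_3\ne0$.

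For $r\ge3$, join $r-2$ copies of this graph in a path, using edges of weight $b$ between distinct $z$ vertices. Attach a terminal to each of the $r$ unused $z$ vertices by an edge of weight $b$. An edge $zz'$ of weight $b$ has factor $1+zz'\tanh b$. When we expand the product of all factors and sum over the $z$ vertices, only the empty term and the full term survive. The result is $1+\eta^{r-2}(\tanh b)^{2r-3}u_1\cdots u_r$. Varying one terminal edge over $[-b,b]$ gives every coefficient of smaller absolute value. So we can take $\gamma_1=|\eta|\tanh^2b$. For $r=2$ use a single edge, and for $r=1$ use an edge to a vertex of bias $b$.
\end{proof}

\begin{lemma}\label{lem:embed}
There is $\gamma=\gamma(b)\in(0,1/2]$ such that, whenever $\delta\le\gamma^K$ and $n\ge300N$, every $(K,\delta)$-block model on $\bits^N$ with $K\ge2$ belongs to $\cC(n,3,b)$.
\end{lemma}

\begin{proof}
We first realize every distribution on six spins $u_1,\dots,u_6$ that is close enough to uniform. Make each $u_l$ the root of a complete binary tree of depth five, with weights $b$ and no biases. Label its $32$ leaves $u_{l,T}$ by the sets $T\subseteq[6]$ that contain $l$. For each nonempty $T$, attach a gadget with factor $1+\rho_T\prod_{l\in T}u_{l,T}$, where $|\rho_T|<\gamma_1^6$.

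At $\rho=0$ the six trees are independent and all their spins have mean zero. So $u$ is uniform, and for nonempty $T,T'$,
\[
\frac{\partial\,\E\chi_{T'}(u)}{\partial\rho_T}\Big|_{\rho=0}
=\E\Big[\chi_{T'}(u)\prod_{l\in T}u_{l,T}\Big]
=\mathbf 1[T=T']\,(\tanh b)^{5|T|}.
\]
By the inverse function theorem, there is $\delta_0\in(0,1)$ such that every law of $u$ with $|\E\chi_T(u)|\le\delta_0$ for all nonempty $T$ is realized by some $\rho$.

Let $\gamma$ be a power of $1/2$ that is at most $\delta_0\gamma_1^2$. Then $\delta'=\delta/\gamma_1^{K+1}\le\delta_0$. For block $c$, give $u$ the law of $w_c\sim Q_c$ with each coordinate multiplied by an independent sign of mean $\delta'$. Join $u_l$ to the visible vertices in $S_{c,l}$ by a gadget with factor $1+\gamma_1^{K+1}u_l\chi_{S_{c,l}}(x)$.

The sum of this factor over $x$ does not depend on $u_l$, so the law of $u$ is unchanged. Given $u$, the parity $\chi_{S_{c,l}}(x)$ is $u_l$ times an independent sign of mean $\gamma_1^{K+1}$, and $x$ is uniform given these parities. This is the required distribution. All degrees are at most three. Each block has $6K$ visible vertices and at most $6\cdot63+63\cdot42+42(K+1)\le299\cdot6K$ censored ones. The remaining visible and censored vertices are left isolated.
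\end{proof}

\subsection{Proofs of the lower bounds}

Suppose $A$ learns to sample from $\cC(n,d,b)$ in time $T$. We stop it after $T$ steps on every input, so it uses $m\le T$ samples. Let $N=\lfloor n/300\rfloor$ be large and let $\delta\le\gamma^{k+1}$. By Lemma~\ref{lem:embed}, earthmover error $\epsilon n$ makes $A$ a $(602\epsilon,1/2)$-sampler for all $(k+1,\delta)$-block models on $\bits^N$. Total variation error $0.99$ makes it a $(0,0.01)$-sampler. Whenever Theorem~\ref{thm:reduction} applies, it solves $\SPN(\lambda,k,\delta)$ in time $(nT)^{O(1)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ and $\delta$. By adding noise we may assume $\delta\le\gamma^{k+1}$. Take $\epsilon=c_{1/2}\delta^6/(602k)$ and $n=300\lceil\lambda^{C_0}\rceil$. Theorem~\ref{thm:reduction} applies for large $\lambda$. The running time is $O_{k,\delta}(\lambda^{O(c+1)})$, and the exponent does not depend on $k$ or $\delta$.
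\end{proof}

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:tight}]
Put $\lambda=\lfloor N^{1/C_0}\rfloor$. We may assume $T\le2^{\sqrt\lambda}$. We may also assume that $\epsilon$ is below a small constant, since writing the output already takes time $n$. Let $k=\lfloor c_1\log(1/\epsilon)\rfloor$ and $\delta=\gamma^{k+1}$, for a small constant $c_1=c_1(b)$. Then $602\epsilon\le c_{1/2}\delta^6/k$. Since $\epsilon\ge1/n$, we also have $k\le\log\lambda$ and $\delta\ge\lambda^{-1/20}$. Hypothesis~\ref{hyp} now gives $(nT)^{O(1)}\ge\lambda^{c_0k}$, so $T\ge n^{\Omega(\log(1/\epsilon))}$. For total variation, use the $k$ and $\delta$ that correspond to $\epsilon=1/n$.
\end{proof}

\begin{proof}[Proof that each of (a) and (b) implies (c) in Theorem~\ref{thm:equiv}]
Given an instance of $\SPN(\lambda,k,\delta)$, lower its bias to $\delta'=\min(\delta,\gamma^{k+1})$. Pad its dimension to $\lambda'=(\lambda2^k/\delta)^C$, and take $n=300\lceil(\lambda')^{C_0}\rceil$. For a large enough constant $C$, all conditions of Theorem~\ref{thm:reduction} hold for $(\lambda',k,\delta')$, including $602n^{-c}\le c_{1/2}(\delta')^6/k$ in case (b). The running time is polynomial in $\lambda'$.
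\end{proof}

The reduction also applies without censoring. A Markov random field has \emph{order} $t$ if its log-density is a multilinear polynomial of degree at most $t$. Its \emph{width} is the largest sum of absolute coefficients of the monomials that contain a given variable.

\begin{corollary}\label{cor:mrf}
Assume Hypothesis~\ref{hyp}. There is $c>0$ such that, for $12\le t\le\log n$, learning to sample from fully observed fields of order $t$ and width at most $140$ with earthmover error $cn/t$ requires time $n^{\Omega(t)}$. This holds even if every connected component has at most $t$ vertices.
\end{corollary}

\begin{proof}
In a $(K,1/2)$-block model, the density of a block relative to uniform is a function of six parities with values in $[2^{-6},(3/2)^6]$. So the model has order at most $6K$ and width at most $32\cdot6\ln2<140$. Apply Theorem~\ref{thm:reduction} with $N=n$, $\lambda=\lfloor n^{1/C_0}\rfloor$, $\delta=1/2$ and $k=\min(\lfloor t/6\rfloor-1,\lfloor\log\lambda\rfloor)=\Omega(t)$.
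\end{proof}

\section{A Matching Algorithm}\label{sec:algorithm}

In this section $(d-1)\tanh b<1$, and constants depend only on $d$ and $b$. Let $X$ be drawn from the Ising model underlying a member of $\cC(n,d,b)$. We recover every conditional expectation from moments of order $O(\log(1/\epsilon))$, using Barvinok's interpolation method~\cite{Barvinok}. For a set $U$ of vertices, a vertex $v\notin U$ and $x\in\bits^U$, define the polynomials
\[
Z(z)=\E\prod_{u\in U}(1+zx_uX_u),\qquad Y(z)=\E\,X_v\prod_{u\in U}(1+zx_uX_u).
\]
Then $Y(1)/Z(1)=\E[X_v\mid X_U=x]$. The next two lemmas follow from known correlation decay arguments, so we prove them in the appendix.

\begin{lemma}\label{lem:zerofree}
There is a constant $r\in(0,1]$ such that $Z(z)\ne0$ and $|Y(z)/Z(z)|\le2$ for all complex $z$ within distance $r$ of $[0,1]$.
\end{lemma}

\begin{lemma}\label{lem:coupling}
There is a constant $\Gamma$ such that the laws of $X$ given $(X_U,X_v)=(x,1)$ and given $(X_U,X_v)=(x,-1)$ are within earthmover distance $\Gamma$.
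\end{lemma}

\begin{lemma}\label{lem:infer}
Let $\eta\le1/2$. In time $n^{O(\log(1/\eta))}$ one can learn a procedure, with the same running time, that estimates $\E[X_v\mid X_U=x]$ for visible $v$ and $U$. With probability at least $1-\eta$, its error is at most $\eta$ for all $v,U,x$ simultaneously.
\end{lemma}

\begin{proof}
By \cite[Lemma 2.2.3]{Barvinok}, there are $R>1$ and a polynomial $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$ that maps the disk $|w|\le R$ into the $r$-neighborhood of $[0,1]$. By Lemma~\ref{lem:zerofree}, the $j$th Taylor coefficient $g_j$ of $(Y/Z)\circ\varphi$ has $|g_j|\le2R^{-j}$. So $\sum_{j\le D}g_j$ is within $\eta/2$ of the desired value, for some $D=O(\log(1/\eta))$.

This sum depends only on the coefficients of $Y$ and $Z$ up to degree $D$. The coefficient of $z^j$ in either one is a signed sum of at most $n^j$ visible moments of order at most $j+1$. Estimate all visible moments of order at most $D+1$ to accuracy $\tau$, and compute the sum from these estimates by power series arithmetic.

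To bound the error, truncate the true and estimated polynomials at degree $D$. On $|z|\le1/(4n)$, both versions of $Z$ have modulus at least $2/3$, and both versions of $Y$ have modulus at most $4/3$. Corresponding versions differ by at most $4\tau/3$, so the two ratios differ by $O(\tau)$. The Schwarz lemma gives $|\varphi(w)|\le2|w|$ on the unit disk. Cauchy's estimate on $|w|=1/(8n)$ then shows that the error in $g_j$ is $O(\tau(8n)^j)$. Hence $\tau=n^{-O(D)}$ suffices. By Hoeffding's inequality this requires $n^{O(D)}$ samples.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:tight}]
Sample the visible vertices one at a time, using the estimates of Lemma~\ref{lem:infer} clipped to $[-1,1]$. Let $P_i$ be the law obtained by using the estimates for the first $i$ vertices and the true conditional laws afterwards. When the estimates are accurate, we can couple $P_{i-1}$ and $P_i$ so that the first $i-1$ vertices agree and the $i$th differs with probability at most $\eta$. Lemma~\ref{lem:coupling} gives $W(P_{i-1},P_i)\le\eta\Gamma$. Including the chance of inaccurate estimates, the earthmover error is at most $\eta(\Gamma+1)n$. Take $\eta=\epsilon/(\Gamma+1)$. For total variation, replace $\epsilon$ by $\epsilon/n$.
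\end{proof}

\section{From Parity Learners to Densities}\label{sec:converse}

In Theorem~\ref{thm:equiv}, it is clear that (d) implies (a) and (b). It remains to show that (c) implies (d), so we assume (c) throughout this section. We first use the parity algorithm to find large Fourier coefficients of a distribution that is not too far from uniform. The isolation argument is due to Feldman, Gopalan, Khot and Ponnuswami~\cite{FGKP}; see also~\cite{Beretta}.

\begin{lemma}\label{lem:heavy}
Let $Y\in\bits^n$ be a random vector with $\sum_T|\E\chi_T(Y)|\le2$. Given samples of $Y$, in time $\poly(n,2^k,1/\delta,\log(1/\eta))$ one can produce a list that, with probability $1-\eta$, contains every $T$ with $|T|\le k$ and $|\E\chi_T(Y)|\ge\delta$.
\end{lemma}

\begin{proof}
List all sets of size at most one, and fix a larger target $T$. Let $m$ bound the number of examples that the parity algorithm uses for $\SPN(n-1,k',\delta)$ with $k'<k$. Put $g=\lceil\log(1000m)\rceil$. Pick uniform $e_1,\dots,e_g\in\bits^n$, and multiply each sample coordinatewise by the product of a fresh random subset of them.

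This keeps the coefficient of a set $T'$ if $\chi_{T'}(e_l)=1$ for all $l$, and makes it zero otherwise. Nonempty sets survive pairwise independently, each with probability $2^{-g}$. So with probability at least $2^{-g-1}$, the set $T$ survives and the other nonempty survivors have total absolute weight at most $4\cdot2^{-g}$. Each new sample is then within total variation distance $2\cdot2^{-g}$ of the law $2^{-n}(1+\rho\chi_T)$, where $\rho=\E\chi_T(Y)$.

Try all guesses for $|T|$, for one element of $T$ to serve as the label, and for a grid point $\rho'$ with $|\rho'|\ge\delta$ and $|\rho'-\rho|\le2^{-g}$. Multiply the label by an independent sign of mean $\delta/\rho'$. For correct guesses, $m$ samples are within distance $3m2^{-g}<0.01$ of examples of $\SPN(n-1,|T|-1,\delta)$. So the parity algorithm reveals $T$ with probability at least $1/2$. There are at most $2/\delta$ targets, so $O(2^g\log(2/(\delta\eta)))$ repetitions suffice.
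\end{proof}

A CMRF is usually far from satisfying the hypothesis of this lemma. We will learn it one vertex at a time, and use the part already learned to make the samples nearly uniform.

Number the visible vertices $1,2,\dots$, and let $\mu_u(x)=\E[X_u\mid X_{<u}=x_{<u}]$. For $t\in(0,1]$ and a function $g=\sum_T\hat g(T)\chi_T$, put
\[
\|g\|_t=\sum_T5^{|T|}|\hat g(T)|^t .
\]
This quantity is subadditive and submultiplicative. If $\|g\|_t\le1$, then $\max|g|\le\|g\|_{t'}\le\|g\|_t$ for all $t'\in[t,1]$. Let $\nu=1/(4\log d)$. The following is proved in the appendix.

\begin{lemma}\label{lem:norm}
If $bd\le10^{-5}$, then $\|\mu_u\|_{1-2\nu}\le1/4$ for every $u$.
\end{lemma}

From now on write $\|\cdot\|=\|\cdot\|_{1-\nu}$, and let $\epsilon\le1/2$. Suppose that for each $u<i$ we know a polynomial $f_u(x_{<u})$ with
\begin{equation}\label{eq:invariant}
\|\mu_u-f_u\|\le\epsilon/(4n).
\end{equation}
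Set $f_i=0$ for the moment. Then $\max|f_u|\le\|f_u\|\le1/2$ for all $u\le i$. For $T\subseteq[i]$, define
\[
\phi_T(x)=\prod_{u\in T}\big(x_u-f_u(x)\big),\qquad
\phi^*_T(x)=\prod_{u\in T}\frac{x_u}{1+x_uf_u(x)},\qquad
c_T=\E\,\phi_T(X).
\]

\begin{lemma}\label{lem:expand}
We have $\sum_T2^{|T|}|c_T|^{1-\nu}\le2$. Moreover,
\[
G(x):=\prod_{u\le i}\frac{1+x_u\mu_u(x)}{1+x_uf_u(x)}=\sum_{T\subseteq[i]}c_T\,\phi_T^*(x).
\]
\end{lemma}

\begin{proof}
For a function $g$ of the first $u$ variables, let $L_u(g)=\sum_{T\subseteq[u]}2^{|T|}|\E[g(X)\phi_T(X)]|^{1-\nu}$. Write $g=g_0+x_ug_1$, where $g_0$ and $g_1$ depend only on earlier variables. Then $\|g\|=\|g_0\|+5\|g_1\|$. Taking the conditional expectation over $X_u$, separately for $u\notin T$ and $u\in T$, gives
\[
L_u(g)=L_{u-1}(g_0+\mu_ug_1)+2L_{u-1}\big((\mu_u-f_u)g_0+(1-\mu_uf_u)g_1\big).
\]
Since $\|\mu_u\|+2\|1-\mu_uf_u\|\le5$, induction on $u$ yields $L_u(g)\le\|g\|\prod_{u'\le u}(1+2\|\mu_{u'}-f_{u'}\|)$. In particular $L_i(1)\le\frac32e^{\epsilon/2}\le2$, which is the first claim.

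For the second, let $Q(x)=\prod_{u\le i}(1+x_uf_u(x))/2$. Under $Q$, given the earlier variables, both $x_u-f_u$ and $x_u/(1+x_uf_u)$ have mean zero, and their product has mean one. Summing out the variables from last to first gives $\E_Q[\phi_T\phi^*_{T'}]=\mathbf 1[T=T']$. So the $\phi_T^*$ form a basis. The function $G$ is the density of $X_{\le i}$ with respect to $Q$, so its coefficients in this basis are $\E_Q[G\phi_T]=c_T$.
\end{proof}

\begin{proof}[Proof that (c) implies (d) in Theorem~\ref{thm:equiv}]
We will twice use the following observation. Suppose we have an estimate of a number $c$ with error at most $\tau$, and we replace it by zero when its absolute value is at most $2\tau$. Then the error of this \emph{thresholded} estimate is at most $\min(3\tau,|c|)$.

Assume \eqref{eq:invariant} for all $u<i$. We show how to achieve it for $u=i$. Given a fresh sample $X$, draw independent signs $Y_u$ with means $(X_u-f_u(X))/2$ for $u\le i$. Then $\E\chi_T(Y)=2^{-|T|}c_T$. By Lemma~\ref{lem:expand}, the absolute values of these numbers sum to at most $2$. The same lemma shows that, for $\tau<1$, the inequality $|c_T|>\tau$ implies $2^{|T|}\le2/\tau$ and $|\E\chi_T(Y)|\ge\tau^2/2$.

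So Lemma~\ref{lem:heavy} lists all such $T$ in time $\poly(n,1/\tau)$. Estimate $c_T$ to accuracy $\tau$ for the listed sets with $2^{|T|}\le2/\tau$, estimate it by zero for all other sets, and threshold. Call the results $\tilde c_T$, and put $\tilde G=\sum_T\tilde c_T\phi_T^*$. Since $|\phi^*_T|\le2^{|T|}$,
\[
\max|\tilde G-G|\le\sum_T2^{|T|}(3\tau)^\nu|c_T|^{1-\nu}\le2(3\tau)^\nu .
\]
Because $f_i=0$, we have
\[
\mu_i(x_{<i})=\frac{G(x_{<i},1)-G(x_{<i},-1)}{G(x_{<i},1)+G(x_{<i},-1)},
\]
and \eqref{eq:invariant} shows that the denominator is at least $1$. Substituting $\tilde G$ gives an efficiently computable function that is within $O(\tau^\nu)$ of $\mu_i$ everywhere.

Let $\eta=(\epsilon/n)^{1/\nu}/3$, and choose $\tau=\poly(\eta)$ so that this error is at most $\eta/2$. Given queries to a function with values in $[-1,1]$, the algorithm of~\cite{GL,KuMa} estimates all its Fourier coefficients to accuracy $\eta/2$ in time $\poly(n,1/\eta)$, with unlisted coefficients estimated as zero. This gives all coefficients of $\mu_i$ to accuracy $\eta$. Threshold them to define $f_i$. It has at most $\eta^{-2}$ terms, and by Lemma~\ref{lem:norm},
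\[
\|\mu_i-f_i\|\le(3\eta)^\nu\|\mu_i\|_{1-2\nu}\le\epsilon/(4n).
\]

The parameters $\tau$ and $\eta$ do not depend on $i$. So we can run all stages, each with failure probability at most $\epsilon/n$, in time $\poly(n,1/\epsilon)$. Return $Q(x)=\prod_u(1+x_uf_u(x))/2$, which is easy to evaluate and to sample. Each factor is within a ratio $1\pm\epsilon/(3n)$ of the true conditional probability. Hence $|Q(x)/P(x)-1|\le\epsilon$ for all $x$.
\end{proof}

\begin{remark}
Only this implication uses $bd\le10^{-5}$. We have not proved it for the whole uniqueness regime.
\end{remark}

\appendix

\section{The Tree Recursion and Correlation Decay}

We use Weitz's recursion~\cite{Weitz}, extended to a complex neighborhood by contraction as in~\cite{LSS,SS}. Fix $U$ and $x$, and set $x_u=0$ for $u\notin U$. A \emph{submodel} is an induced subgraph $H$ with real biases satisfying $|\theta'_u|\le b(1+d-\deg_Hu)$. The original model is a submodel. We give a configuration $\sigma$ its Ising weight times $\prod_{u\in H}(1+zx_u\sigma_u)$. Partition functions and means refer to these complex weights.

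Let $v\in H$ have neighbors $u_1,\dots,u_g$, and suppose that all smaller submodels have nonzero partition function. For $0\le i\le g$, let $Z_i$ be the partition function of $H-v$ with the bias of $u_l$ shifted by $M_{v,u_l}$ for $l\le i$ and by $-M_{v,u_l}$ for $l>i$. Let $m_i$ be the mean of $\sigma_{u_i}$ in the same model with the shift at $u_i$ omitted. All of these are submodels. With $\rho_i=\tanh M_{v,u_i}$, we have
\[
Z_i/Z_{i-1}=(1+\rho_im_i)/(1-\rho_im_i).
\]
The total weights of $\sigma_v=1$ and $\sigma_v=-1$ are $e^{\theta'_v}(1+zx_v)Z_g$ and $e^{-\theta'_v}(1-zx_v)Z_0$. So they equal a common nonzero constant times $e^{\pm h_v}(1\pm zx_v)$, where
\begin{equation}\label{eq:recursion}
h_v=\theta'_v+\sum_{i=1}^g\artanh(\rho_im_i).
\end{equation}
In particular, the partition function of $H$ is a nonzero multiple of $\cosh h_v+zx_v\sinh h_v$. The mean of $\sigma_v$ is $m(h_v,zx_v)$, where $m(h,y)=(\tanh h+y)/(1+y\tanh h)$.

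\begin{proof}[Proof of Lemma~\ref{lem:zerofree}]
Let $\Psi(h,y)=\artanh(\rho\,m(h,y))$, where $|\rho|\le\tanh b$. On the real box $|h|\le b(1+d)$, $|y|\le1$, we have $|m|\le1$ and $|\Psi|\le b$. Also
\[
|\partial_h\Psi|=|\rho|\,\frac{1-m^2}{1-\rho^2m^2}\le\tanh b .
\]
Pick $\kappa>\tanh b$ with $(d-1)\kappa<1$. By compactness there are $s,C>0$ such that the following hold for all such $\rho$, whenever the complex numbers $h$ and $y$ are within $ds$ of their real intervals: $\Psi$ is analytic, $|\partial_h\Psi|\le\kappa$, $|\partial_y\Psi|\le C$, $\cosh h+y\sinh h\ne0$ and $|\tanh h|\le2$. Choose $r\in(0,\min(s,1)]$ with $\kappa(d-1)s+Cr\le s$.

Fix $z_0\in[0,1]$ and $z$ with $|z-z_0|\le r$. We claim that every submodel has nonzero partition function at $z$, and that
\[
|h_v(z)-h_v(z_0)|\le s\deg_Hv
\]
for each of its vertices. We use induction on the number of vertices. At $z_0$ the weights are nonnegative with positive sum, so \eqref{eq:recursion} shows that $h_v(z_0)$ is real and $|h_v(z_0)|\le b(1+d)$. Each $u_i$ has degree at most $d-1$ in $H-v$. By induction, moving from $z_0$ to $z$ therefore changes the $i$th summand in \eqref{eq:recursion} by at most $\kappa(d-1)s+Cr\le s$. This proves the displayed bound. It follows that $\cosh h_v+zx_v\sinh h_v\ne0$, which completes the induction.

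In the original model $x_v=0$, so $Y(z)/Z(z)=\tanh h_v(z)$. This has modulus at most $2$.
\end{proof}

The property in Lemma~\ref{lem:coupling} is known as coupling independence~\cite{CZ}.

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Conditioning on a spin deletes its vertex and shifts the biases of its neighbors, so we allow arbitrary real biases. Let $c=\tanh b/(1-(d-1)\tanh b)$. We claim that changing the bias of a vertex $u$ of degree at most $d-1$ by at most $2b$ moves the distribution by at most $c$ in earthmover distance.

The marginal of $u$ moves by at most $\tanh b$ in total variation. Couple the two spins at $u$ optimally. If they agree, the remaining spins have the same law. If they differ, the two models on the remaining vertices differ in at most $d-1$ biases. Each of these differs by at most $2b$, at a vertex that now has degree at most $d-1$. By induction on the number of vertices and the triangle inequality, the distance is at most $(1+(d-1)c)\tanh b=c$.

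Flipping the value of $X_v$ changes at most $d$ biases in this way, so we can take $\Gamma=1+dc$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $t=1-2\nu\ge1/2$. Take $z=1$, and regard all means as functions of $x\in\bits^U$. The biases of the submodels in the recursion do not depend on $x$. For $v\in U$, the mean of $\sigma_v$ is $x_v$, and $\|x_v\|_t=5$. For $v\notin U$ it is $\tanh h_v$. We show by induction on the size of the submodel that $\|\tanh h_v\|_t\le1/4$.

The Taylor coefficients of $\tanh$ and $\artanh$ have absolute value at most $1$. So if $\|g\|_t\le1/2$, then $\|\tanh g\|_t$ and $\|\artanh g\|_t$ are at most $2\|g\|_t$. Since $d^{2\nu}=\sqrt2$, we have $db^t=(bd)^td^{2\nu}\le\sqrt{2bd}$. By induction, $\|\rho_im_i\|_t\le5b^t\le1/2$. Then \eqref{eq:recursion} gives
\[
\|h_v\|_t\le(2bd)^t+10\,db^t\le11\sqrt{2bd}\le1/8 .
\]
Hence $\|\tanh h_v\|_t\le1/4$. The lemma is the case in which $U$ is the set of visible vertices before $v$.
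\end{proof}

\end{document}
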